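# A Short Stability Analysis of the Asynchronous Decentralized SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Uniform stability is a standard way to show that a learning algorithm generalizes. Deng, Sun, Li, and Li (2023) bounded the uniform stability of asynchronous decentralized stochastic gradient descent in terms of the learning rates, the delays, and the communication graph. In this paper, we give a shorter, self-contained proof of their main theorem, the bound for convex losses, with the same constants and the same range of learning rates. We subtract the two runs of the algorithm before making any estimate. Their difference obeys one exact linear recursion, and the theorem follows by taking norms. The same formulas give the strongly convex and non-convex bounds, and the workers need not share an initial model. As a by-product, we obtain a convex stability bound proportional to $1/n$ for $n$ training examples and small constant learning rates.

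## Introduction

Models trained by stochastic gradient descent (SGD) often perform well on unseen data. Hardt, Recht, and Singer (2016) explained this through stability: replacing one training example changes the output only slightly. For smooth convex losses, their proof rests on the fact that a gradient step does not increase the distance between two models.

In *asynchronous decentralized SGD* (AD-SGD) (Lian et al. 2018), this argument does not apply directly. The output is the average of the workers' models, whereas each gradient is evaluated at an outdated model of one worker. Deng et al. (2023a) overcame this by moving each gradient, in each of the two runs, first to the outdated average and then to the current average. One lemma bounds the cost of the first move and another the cost of the second. The argument for SGD is then applied to the averages.

This study shows that the gradients need not be moved. We compare them at the two points where the algorithm evaluates them. Delay and topology then enter together, through the weight that a past gradient has in the model being read.

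### Our Contributions

The main theorem of (Deng et al. 2023a) is their convex bound, Theorem 1. We also treat its companions, Theorems 2 and 3, and keep their numbering. We do not revisit their later results, such as the optimization error bounds.

- We prove Theorem 1 at full strength from a single linear identity. The complete proof, with both of its lemmas, is in Sections A.1–A.3. It uses only calculus and the spectral theorem. Table 1 compares it with the original.
- We derive Theorems 2 and 3 from the same formulas. For the decreasing learning rate in Theorem 2, we also cover the early iterations, where the step size is too large for the contraction used in the original proof.
- We show that for small constant learning rates, the convex bound needs no term independent of the sample size (Proposition 1). This result is not used in the other proofs.

| | Deng et al. (2023a) | This paper |
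|---|---|---|
| Points at which gradients are compared, per step | six | the two that are queried |
| Topology and delay | two error lemmas, each applied to both runs | one formula for the difference of the runs |
| One-step analysis | two cases, each with its own estimate | one identity |
| Quoted lemmas | expansiveness and mixing; also a delayed recursion bound for Theorem 3 | none |
| Common initial model for all workers | required | not required |

Table 1: Comparison of the two proofs.

## Related Work

**Decentralized and asynchronous SGD.** Expanding local models in powers of the mixing matrix is standard (Nedić and Ozdaglar 2009; Lian et al. 2018), and Deng et al. (2023a) use it for a single run. Viewing a stale model as a perturbation of an ideal one is the approach of (Mania et al. 2017). We apply both ideas to the difference of two runs.

**Stability and generalization of SGD.** Uniform stability is due to (Bousquet and Elisseeff 2002), and our coupling of two runs is that of (Hardt, Recht, and Singer 2016). The proofs in (Deng et al. 2023a) build on the analyses of decentralized SGD in (Sun, Li, and Wang 2021) and of asynchronous SGD in (Regatti et al. 2019).

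For synchronous decentralized SGD, Richards and Rebeschini (2020) and Le Bars et al. (2024) gave short proofs of graph-independent bounds by comparing local models directly. For the update order considered here, the latter argument needs undelayed gradients and learning rates at most $2\min_i w_{ii}/\beta$. It therefore does not give Theorem 1, which allows delays and learning rates up to $2m/\beta$. Zeng and Lei (2025), also without delays, combine co-coercivity with a *neighboring-consensus error*. That is the closest precedent we know for our remainder $\mathbf r_t$ and for Proposition 1. Wang et al. (2026) observed that decentralized stability bounds do not need independent sampling, and Deng et al. (2024) relaxed the assumptions for centralized asynchronous SGD.

Writing a gradient difference through an averaged Hessian is classical (Polyak 1987). Linear recursions for the difference of two runs have been used for momentum methods (Chen, Jin, and Yu 2018; Attia and Koren 2021; Li and Daescu 2026) and for delayed SGD on quadratic losses (Deng et al. 2023b). We claim none of these tools as new. Our contribution is the short proof for AD-SGD that results from combining them. We know of no earlier proof of Theorem 1 other than the original.

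## Preliminaries

This section recalls uniform stability and specifies the algorithm.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. In $\mathbb R^m$, $\mathbf e_i$ is the $i$-th unit vector and $\mathbf 1$ is the all-ones vector. Time indices start at $1$, empty sums are $0$, empty products are $1$, and $0^0=1$.

### Stability and Generalization

Let $f(\mathbf x;\mathbf z)$ be the loss of a model $\mathbf x\in\Omega\subseteq\mathbb R^d$ on an example $\mathbf z$. A randomized algorithm $\mathcal A$ maps a dataset $\mathcal S=(\mathbf z_1,\dots,\mathbf z_n)$ to a model $\mathcal A(\mathcal S)$.

**Definition 1 (Uniform stability)** *The uniform stability of $\mathcal A$ is*

$$\epsilon_{\rm stab}=\sup_{\mathcal S,\mathcal S',\mathbf z}\mathbb E_{\mathcal A}\big[f(\mathcal A(\mathcal S);\mathbf z)-f(\mathcal A(\mathcal S');\mathbf z)\big],$$

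*where $\mathcal S$ and $\mathcal S'$ range over datasets that agree outside one index.*

For i.i.d. examples, $\epsilon_{\rm stab}$ bounds the expected gap between population and empirical risk [Theorem 2.2, (Hardt, Recht, and Singer 2016)]. This fact motivates the bounds below but is not used to prove them.

### Asynchronous Decentralized SGD

The $m$ workers communicate through a symmetric doubly stochastic matrix $\mathbf W=[w_{ij}]$ with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_m$, where $\lambda=\max\{|\lambda_2|,|\lambda_m|\}<1$. Their local models are the columns of $\mathbf X_t=[\mathbf x_t(1)\cdots\mathbf x_t(m)]$.

At iteration $t$, worker $i_t$ applies the gradient of example $j_t$, evaluated at its own model from $\tau_t$ iterations earlier:

$$\mathbf X_{t+1}=\mathbf X_t\mathbf W-\alpha_t\mathbf g_t\mathbf e_{i_t}^\top,\qquad \mathbf g_t=\nabla f(\hat{\mathbf x}_t;\mathbf z_{j_t}),\qquad \hat{\mathbf x}_t=\mathbf x_{t-\tau_t}(i_t). \tag{1}$$

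The consensus model is $\mathbf x_t=\mathbf X_t\mathbf 1/m$, and the output is $\mathbf x_T$.

As in (Deng et al. 2023a), the learning rates $\alpha_t\ge0$ and the delays $0\le\tau_t<t$ are given. The initialization $\mathbf X_1$ and the random indices $(i_t,j_t)$ do not depend on the data, and each $j_t$ is uniform on $\{1,\dots,n\}$. We need no independence between iterations.

The domain $\Omega$ is convex with nonempty interior, for example $\mathbb R^d$ or a ball. Since (1) has no projection, the local models are understood to lie in $\Omega$, as they are in the original analysis.

## Stability and Generalization Errors

This section states the results, and the supplementary material contains all proofs. The first two assumptions are in force throughout.

**Assumption 1 (Lipschitz)** *Each $f(\cdot;\mathbf z)$ is differentiable and $L$-Lipschitz on $\Omega$, so $\|\nabla f\|\le L$.*

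**Assumption 2 (Smoothness)** *Each $\nabla f(\cdot;\mathbf z)$ is $\beta$-Lipschitz on $\Omega$.*

**Assumption 3 (Bounded delay)** *All delays are at most an integer $\overline\tau$.*

Fix datasets $\mathcal S$ and $\mathcal S'$ that agree outside the index $j_*$. Run (1) on both with the same initialization and indices, and mark the second run by primes. Put $\eta_t=\alpha_t/m$ and

$$\Delta_t=\mathbf x_t-\mathbf x_t',\qquad \hat\Delta_t=\hat{\mathbf x}_t-\hat{\mathbf x}_t',\qquad \mathbf u_t=\mathbf g_t-\mathbf g_t'.$$

By Assumption 1, $\|\mathbf u_t\|\le2L$, and any bound on $L\,\mathbb E\|\Delta_T\|$ valid for all such pairs is a bound on $\epsilon_{\rm stab}$. The part of $\mathbf u_t$ caused by the replaced example is

$$\mathbf b_t=\nabla f(\hat{\mathbf x}_t';\mathbf z_{j_t})-\nabla f(\hat{\mathbf x}_t';\mathbf z_{j_t}').$$

It vanishes unless $j_t=j_*$, so $\mathbb E\|\mathbf b_t\|\le2L/n$.

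We use two elementary lemmas. The first says that a past gradient has weight $1/m$ in the consensus model and an explicit weight $p_{st}$ in the model being read.

**Lemma 1** *Let $p_{st}$ be the $(i_s,i_t)$ entry of $\mathbf W^{t-\tau_t-1-s}$ if $s<t-\tau_t$, and let $p_{st}=0$ otherwise. Then*

$$\Delta_t=-\sum_{s<t}\frac{\alpha_s}{m}\mathbf u_s,\qquad \hat\Delta_t=-\sum_{s<t}\alpha_sp_{st}\mathbf u_s, \tag{2}$$

*and $|p_{st}-\frac1m|\le\lambda^{t-\tau_t-1-s}$ for $s<t-\tau_t$.*

The second is the mean value theorem for gradients. Convexity is the case $\mu=0$.

**Lemma 2** *Let $h$ be $\beta$-smooth and $\mu$-strongly convex on $\Omega$, with $\mu\ge0$. For all $\mathbf x,\mathbf y\in\Omega$, there is a symmetric matrix $\mathbf H$ with eigenvalues in $[\mu,\beta]$ such that $\nabla h(\mathbf x)-\nabla h(\mathbf y)=\mathbf H(\mathbf x-\mathbf y)$.*

The bounds involve the two sums

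$$\sigma_t=\sum_{s=1}^{t-\tau_t-1}\alpha_s\lambda^{t-\tau_t-1-s},\qquad \rho_t=\sigma_t+\sum_{s=t-\tau_t}^{t-1}\frac{\alpha_s}{m}.$$

### Convex Case

**Theorem 1** *For convex losses and learning rates $\alpha_t\le2m/\beta$,*

$$\epsilon_{\rm stab}\le\sum_{t=1}^{T-1}\Big[\frac{2L^2\alpha_t}{nm}+\frac{2\beta L^2\alpha_t}{m}\Big(\sum_{s=1}^{t-\tau_t-1}\alpha_s\lambda^{t-\tau_t-1-s}+\sum_{s=t-\tau_t}^{t-1}\frac{\alpha_s}{m}\Big)\Big].$$

The inner parenthesis is $\rho_t$, and its two sums are two ranges of a bound on $\sum_{s<t}\alpha_s|p_{st}-1/m|$. A gradient applied before the model was read has been partly mixed. A gradient applied afterwards has weight zero.

Our proof shares two basic facts with the original. Powers of $\mathbf W$ mix at rate $\lambda$, and a gradient step is non-expansive, here in the form $\|\mathbf I-\eta_t\mathbf H\|\le1$. Some form of the second is to be expected, because Theorem 1 contains the convex bound for ordinary SGD. To see this, take $\mathbf W=\mathbf 1\mathbf 1^\top/m$, equal initial models, no delay, and $\alpha_t=0$ for even $t$.

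The proofs differ in their error terms. The original errors measure disagreement and drift within a run, so they persist even when $\mathcal S=\mathcal S'$. Our only error, $\mathbf r_t=\hat\Delta_t-\Delta_t$, is linear in the differences $\mathbf u_s$. Keeping this linearity gives a bound proportional to $1/n$.

**Proposition 1** *Suppose that the losses are convex and Assumption 3 holds. Put $K=\overline\tau+\frac1{1-\lambda}$. If $\alpha_t\equiv\alpha\le\frac1{3\beta K}$, then*

$$\epsilon_{\rm stab}\le\frac{2L^2\alpha(T-1)}{nm}\sqrt{1+m\alpha\beta K}.$$

### Strongly Convex Case

Strong convexity turns $\mathbf I-\eta_t\mathbf H$ into a contraction.

**Theorem 2** *Suppose that the losses are $\mu$-strongly convex with $\mu>0$ and Assumption 3 holds. If $\alpha_t\equiv\alpha\le m/\beta$, then*

$$\epsilon_{\rm stab}\le\frac{2L^2}{\mu n}+\frac{2\beta L^2\alpha}{\mu}\Big(\frac1{1-\lambda}+\frac{\overline\tau}{m}\Big).$$

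*If $\alpha_t=\frac m{\mu(t+1)}$ and $0<\lambda<1$, then, with $C_\lambda=\frac8{\lambda e^2\ln^2(1/\lambda)}+\frac2{\lambda\ln(1/\lambda)}$,*

$$\epsilon_{\rm stab}\le\frac{2L^2}{\mu n}+\frac{2\beta L^2(mC_\lambda+\overline\tau^2\lambda^{\overline\tau})}{\mu^2\lambda^{\overline\tau}}\,\frac{\ln T+1}{T}.$$

### Non-convex Case

Without convexity, we follow the length of the path $\Delta_1,\dots,\Delta_t$ instead of its endpoint. This length is nondecreasing, so its recursion has no delay.

**Theorem 3** *For arbitrary learning rates, and without convexity,*

$$\epsilon_{\rm stab}\le\sum_{t=1}^{T-1}\Big[\prod_{k=t+1}^{T-1}\Big(1+\frac{\beta\alpha_k}{m}\Big)\Big]\frac{2L^2\alpha_t}{m}\Big(\frac1n+\beta\sigma_t\Big).$$

## Conclusion

We have reproved the three basic stability bounds for AD-SGD by working with the difference of two runs from the start. Delay and topology become one set of scalar weights, and the convex theorem reduces to taking norms in one identity. A remaining question is how far the learning rate condition and the square-root factor in Proposition 1 can be improved.

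# Supplementary Materials

## A Theoretical Proofs

Sections A.1–A.3 are the entire proof of the main theorem.

### A.1 Proof of Lemma 1

Subtracting the two runs of (1) and using $\mathbf X_1=\mathbf X_1'$ gives

$$\mathbf X_t-\mathbf X_t'=-\sum_{s<t}\alpha_s\mathbf u_s\mathbf e_{i_s}^\top\mathbf W^{t-1-s}.$$

Multiply by $\mathbf 1/m$ to get $\Delta_t$. Take the same formula at time $t-\tau_t$ and multiply by $\mathbf e_{i_t}$ to get $\hat\Delta_t$. For $k\ge0$, the symmetric matrix $\mathbf W^k-\mathbf 1\mathbf 1^\top/m$ has eigenvalues $0,\lambda_2^k,\dots,\lambda_m^k$, so its entries are at most $\lambda^k$ in absolute value. ■

### A.2 Proof of Lemma 2

If $h$ is $C^2$, take $\mathbf H=\int_0^1\nabla^2h(\mathbf y+\theta(\mathbf x-\mathbf y))\,d\theta$. The admissible matrices form a compact set, so the conclusion passes to limits. For general $h$ and interior points $\mathbf x,\mathbf y$, approximate $h$ near the segment $[\mathbf x,\mathbf y]$ by mollifications. These are averages of translates of $h$, so they have the same constants $\mu,\beta$, and their gradients converge to $\nabla h$. Boundary points, if any, are limits of interior points. ■

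### A.3 Proof of Theorem 1 (convex case)

By Lemma 1 and $\|\mathbf u_s\|\le2L$,

$$\mathbf r_t=\hat\Delta_t-\Delta_t=\sum_{s<t}\alpha_s\Big(\frac1m-p_{st}\Big)\mathbf u_s\qquad\text{satisfies}\qquad\|\mathbf r_t\|\le2L\rho_t. \tag{A.1}$$

Lemma 2, applied to $f(\cdot;\mathbf z_{j_t})$ at $\hat{\mathbf x}_t$ and $\hat{\mathbf x}_t'$, gives $\mathbf u_t=\mathbf H_t\hat\Delta_t+\mathbf b_t$. Hence, on every sample path,

$$\boxed{\;\Delta_{t+1}=\Delta_t-\eta_t\mathbf u_t=(\mathbf I-\eta_t\mathbf H_t)\Delta_t-\eta_t(\mathbf b_t+\mathbf H_t\mathbf r_t).\;} \tag{A.2}$$

The eigenvalues of $\mathbf H_t$ lie in $[0,\beta]$ and $\eta_t\le2/\beta$, so $\|\mathbf I-\eta_t\mathbf H_t\|\le1$. Taking norms, summing from $\Delta_1=\mathbf 0$, and taking expectations yields

$$\mathbb E\|\Delta_T\|\le\sum_{t=1}^{T-1}\eta_t\,\mathbb E\big[\|\mathbf b_t\|+\beta\|\mathbf r_t\|\big]\le\sum_{t=1}^{T-1}\frac{2L\alpha_t}{m}\Big(\frac1n+\beta\rho_t\Big).$$

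Multiplying by $L$ proves the theorem. ■

### A.4 Proof of Theorem 2 (strongly convex case)

Let $\delta_t=\mathbb E\|\Delta_t\|$. The eigenvalues of $\mathbf H_t$ now lie in $[\mu,\beta]$. Whenever $\eta_t\le1/\beta$, identity (A.2) therefore gives

$$\delta_{t+1}\le(1-\mu\eta_t)\delta_t+2L\eta_t\Big(\frac1n+\beta\rho_t\Big). \tag{A.3}$$

*Constant learning rate.* Here $\rho_t\le\rho:=\alpha\big(\frac1{1-\lambda}+\frac{\overline\tau}m\big)$. Induction on (A.3) gives $\delta_t\le\frac{2L}\mu\big(\frac1n+\beta\rho\big)$, which is the first claim after multiplication by $L$.

*Decreasing learning rate.* Let $t_0=\min\{T,\lfloor\beta/\mu\rfloor\}\ge1$. For $\mathbf x,\mathbf y\in\Omega$, strong convexity gives

$$\mu\|\mathbf x-\mathbf y\|\le\|\nabla f(\mathbf x;\mathbf z)-\nabla f(\mathbf y;\mathbf z)\|\le2L,$$

so $t_0\delta_{t_0}\le2\beta L/\mu^2$. For $t_0\le t<T$ we have $\eta_t\le1/\beta$, and (A.3) reads

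$$(t+1)\delta_{t+1}\le t\delta_t+\frac{2L}\mu\Big(\frac1n+\beta\rho_t\Big).$$

Summing and using $\rho_1=0$, we obtain

$$L\delta_T\le\frac{2L^2}{\mu n}+\frac{2\beta L^2}{\mu^2T}\Big(1+\mu\sum_{t=2}^{T-1}\rho_t\Big). \tag{A.4}$$

It remains to bound the last sum. Since $t\le(t-s)(s+1)$ for $1\le s<t$,

$$\mu\sigma_t\le\frac m{\lambda^{\overline\tau}}\sum_{s<t}\frac{\lambda^{t-1-s}}{s+1}\le\frac m{\lambda^{\overline\tau}t}\sum_{k\ge1}k\lambda^{k-1}=\frac At,\qquad A=\frac m{\lambda^{\overline\tau}(1-\lambda)^2}\ge1.$$

Each term $\frac1{s+1}$ occurs in at most $\overline\tau$ of the sums $\mu(\rho_t-\sigma_t)$. The parenthesis in (A.4) is thus at most

$$1+(A+\overline\tau)\ln T\le(A+\overline\tau^2)(\ln T+1).$$

Finally, $\sinh y\ge y$ at $y=\frac12\ln\frac1\lambda$ gives $(1-\lambda)^2\ge\lambda\ln^2\frac1\lambda$. Together with $8>e^2$, this shows $A\le mC_\lambda/\lambda^{\overline\tau}$, and the second claim follows. ■

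### A.5 Proof of Theorem 3 (non-convex case)

Let $D_t=\sum_{s<t}\eta_s\|\mathbf u_s\|$. Lemma 1 gives $\|\Delta_t\|\le D_t$ and

$$\|\hat\Delta_t\|\le\sum_{s<t-\tau_t}\alpha_s\Big(\frac1m+\lambda^{t-\tau_t-1-s}\Big)\|\mathbf u_s\|\le D_t+2L\sigma_t.$$

By smoothness, $\|\mathbf u_t\|\le\beta\|\hat\Delta_t\|+\|\mathbf b_t\|$. Therefore

$$\mathbb ED_{t+1}\le(1+\beta\eta_t)\,\mathbb ED_t+2L\eta_t\Big(\frac1n+\beta\sigma_t\Big).$$

Iterate from $D_1=0$ and multiply by $L$. ■

### A.6 Proof of Proposition 1 (small constant learning rate in the convex case)

Write $\eta=\alpha/m$. Fix a sample path, and freeze its matrices $\mathbf H_t$ and weights $p_{st}$. Equations (2) and $\mathbf u_t=\mathbf H_t\hat\Delta_t+\mathbf b_t$ then define $\Delta_T$ as a linear function of $(\mathbf b_1,\dots,\mathbf b_{T-1})$. We claim that

$$\|\Delta_T\|\le\eta\sqrt{1+m\alpha\beta K}\,\sum_{q<T}\|\mathbf b_q\|. \tag{A.5}$$

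By linearity and the triangle inequality, it suffices to prove this for the frozen system with a single nonzero input $\mathbf b_q$.

In that system $\mathbf u_t=\mathbf 0$ for $t<q$, $\mathbf u_q=\mathbf b_q$, and $\Delta_{q+1}=-\eta\mathbf b_q$. For $t>q$ we have $\mathbf u_t=\mathbf H_t\hat\Delta_t$, and $\mathbf H_t^2\preceq\beta\mathbf H_t$ gives $\langle\mathbf u_t,\hat\Delta_t\rangle\ge\|\mathbf u_t\|^2/\beta$. Expanding $\|\Delta_t-\eta\mathbf u_t\|^2$ and using $\Delta_t=\hat\Delta_t-\mathbf r_t$, we get

$$\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\eta\Big(\frac2\beta-\eta\Big)\|\mathbf u_t\|^2+2\eta\|\mathbf u_t\|\|\mathbf r_t\|. \tag{A.6}$$

By Lemma 1, $|p_{st}-\frac1m|\le a_{t-s}$, where $a_k=\lambda^{\max\{k-1-\overline\tau,\,0\}}$. These numbers satisfy $\sum_{k\ge1}a_k^2\le\sum_{k\ge1}a_k=K$. Put $U=\big(\sum_{q<t<T}\|\mathbf u_t\|^2\big)^{1/2}$. In the sum for $\mathbf r_t$ in (A.1), separate the term $s=q$ and apply Young's convolution inequality $\|a*v\|_2\le\|a\|_1\|v\|_2$ to the rest:

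$$\Big(\sum_{q<t<T}\|\mathbf r_t\|^2\Big)^{1/2}\le\alpha\sqrt K\,\|\mathbf b_q\|+\alpha KU.$$

Now sum (A.6) over $q<t<T$ and apply the Cauchy–Schwarz inequality. Since $\eta+2\alpha K\le3\alpha K\le1/\beta$,

$$\|\Delta_T\|^2\le\eta^2\|\mathbf b_q\|^2+\eta\Big(2\alpha\sqrt K\,\|\mathbf b_q\|U-\frac{U^2}\beta\Big)\le\eta^2(1+m\alpha\beta K)\|\mathbf b_q\|^2,$$

where the last step maximizes over $U$. This proves (A.5). Taking expectations with $\mathbb E\|\mathbf b_q\|\le2L/n$ and multiplying by $L$ completes the proof. ■
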